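\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,booktabs,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\one}{\mathds{1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\en}[1]{\|#1\|_{\circ}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\qd}{\hfill$\blacksquare$}

\begin{document}
\title{Resonance and the Step-Size Threshold of Diffusion-AVRG}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diffusion-AVRG \cite{yuan2019} combines exact diffusion, whose step-size can be chosen without knowing the network, with an amortized variance-reduced gradient that is refreshed every $N$ iterations. In this work, we ask whether the combination keeps the stability of its two components. We show that it does not, because the refresh can resonate with the spectrum of the graph. On every sufficiently long ring, the algorithm diverges on scalar least-squares problems with curvature $\delta$ at step-sizes $\mu$ of order $1/(\delta N^2)$, although each component is stable up to $1/\delta$. For networks with spectral gap $\gamma\lesssim N^{-4/3}$, we prove that the stability threshold under random reshuffling is $\mu\delta=\Theta(\max\{N^{-2},N\gamma^{3/2}\})$. For better connected networks, the single-agent step-size $\mu\delta\asymp1/N$ is safe. In addition, we show that damping the correction step removes the resonance at no extra cost per iteration. For local costs with condition number $\kappa$, the damped method needs $O((\kappa N+1/\gamma)\log(1/\epsilon))$ iterations on every network, under every sampling order, with unbalanced data and with a non-smooth regularizer.
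\end{abstract}
\begin{IEEEkeywords}
exact diffusion, AVRG, random reshuffling, stability range, parametric resonance, spectral gap
\end{IEEEkeywords}

\section{Introduction and Motivation}
This work studies how large a step-size networked agents can use when they process their data in epochs. Our object is the diffusion-AVRG algorithm of Yuan, Ying, Liu and Sayed \cite{yuan2019}. In this algorithm an agent stores a few vectors, evaluates two sample gradients per iteration, and never pauses to compute a full gradient. These features make it attractive for devices with little memory.

The algorithm has two components, and neither requires knowledge of the graph to set its step-size. Exact diffusion \cite{exact} converges for $\mu\delta\le1$ on every connected network, where $\delta$ is the smoothness constant \cite{nids}. The amortized variance-reduced gradient (AVRG) method \cite{avrg} converges at a single agent with $N$ samples for $\mu\delta\le1/(20N)$ \cite{medyakov}. The experiments in \cite{yuan2019} show a wide stability range for the combination, which is attributed there to exact diffusion. The theorem in \cite{yuan2019}, however, requires a step-size proportional to the spectral gap. It is natural to suspect that this factor comes from the proof, and that $\mu\delta\asymp1/N$ is safe on all graphs.

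We find that neither the theorem nor this guess describes the true behavior. On a weakly connected graph, the disagreement among the agents in exact diffusion oscillates with very little damping. AVRG takes a snapshot of this oscillation every $N$ iterations and feeds it back during the next epoch. When the two periods match, the oscillation grows. We determine when this can happen, what it costs, and how to prevent it.

\subsection{Problem Formulation}
A network of $K\ge2$ agents seeks
\begin{equation}\label{prob}
w^\star=\arg\min_{w\in\RR^M}\ J(w)+R(w),\qquad J=\frac1K\sum_{k=1}^KJ_k,\qquad J_k=\frac1{N_k}\sum_{n=1}^{N_k}Q_{k,n},
\end{equation}
where $Q_{k,n}$ is the loss of the $n$-th sample at agent $k$. Unequal weights on the agents, such as the $q_k$ of \cite{yuan2019}, are absorbed into the losses. Throughout, $N=\max_kN_k\ge2$ is the largest \emph{local} sample size.

\begin{assumption}\label{ass}
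Every $Q_{k,n}$ is convex with a $\delta$-Lipschitz gradient, at least one $J_k$ is strongly convex, and $R$ is proper, closed and convex.\qd
\end{assumption}

We let $\nu>0$ be a strong convexity constant of $J$ and put $\kappa=\delta/\nu$. The problem is \emph{locally $\nu$-strongly convex} if every $J_k$ is $\nu$-strongly convex. The combination matrix $A$ is symmetric and doubly stochastic, with second largest eigenvalue $\lambda<1$. We write
\begin{equation}
\bar A=\frac{I+A}2,\qquad L=\frac{I-A}2,\qquad \gamma=\frac{1-\lambda}2,\qquad \alpha=\mu\delta .
\end{equation}
The nonzero eigenvalues of $L$ lie in $[\gamma,1]$, and we call $\gamma$ the spectral gap.

\subsection{Related Work}
The closest result is Theorem 1 of \cite{yuan2019}. For balanced data, $R=0$ and random reshuffling, it gives linear convergence when $\alpha\lesssim\gamma/(\kappa N)$. This amounts to $O(\kappa^2N\gamma^{-1}\log(1/\epsilon))$ iterations if its network-dependent constants are treated as absolute. The same paper proposes unbalanced and proximal versions without convergence proofs. We are not aware of a later improvement of this bound, or of a lower bound that involves the network.

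At a single agent, variance reduction without replacement was studied further in \cite{malinovsky,huang2021,medyakov}. The count $O(\kappa N\log(1/\epsilon))$ is obtained in \cite{huang2021} with $N$ stored vectors, and in \cite{medyakov} for the amortized estimator with constant storage. Over networks, \cite{huang2023} analyzes exact diffusion under reshuffling without variance reduction, and \cite{jiang} treats variance-reduced reshuffling for nonconvex costs. Methods that sample independently, and that keep a gradient table or compute full gradients, are analyzed in \cite{xin,li2022}. The gradient counts in \cite{li2022} are smaller than ours, but those proofs need unbiased estimates and do not apply to the present algorithm or to arbitrary orders.

We use several known ideas. The primal-dual form of exact diffusion and its energy norm are standard \cite{nids,proxed}. Centering the dual variable at the gradient of the network average follows \cite{suda}. Our variance bound for permutations is Hoeffding's \cite{hoeffding}, and our graphs with prescribed spectrum are a case of Soules' construction \cite{soules}. Weighted sums of errors are combined as in the small-gain argument of \cite{diging}. Finally, a reduced dual step appears in local exact diffusion \cite{led}, where it compensates for skipped communications. That work also reports that other local-update variants diverge in simulations. Here the agents communicate at every iteration, and the periodicity comes from the gradient estimate.

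\subsection{Contribution}
This paper makes three contributions, summarized in Table \ref{tab}. First, we show that diffusion-AVRG can diverge by resonance. The examples are quadratic and have no sampling noise, so no choice of the sampling order avoids the failure.

Second, we prove matching convergence results for all losses that satisfy Assumption \ref{ass}. Together they identify the stability threshold, up to absolute constants, for all $\gamma\lesssim N^{-4/3}$. For $N^{-2}\le\gamma\lesssim N^{-4/3}$ and $\kappa\ge N^2$ they also identify the worst-case iteration count, even when the step-size is tuned to the problem.

Third, we show that a damped correction step attains the single-agent count of \cite{medyakov} on every network, apart from an additive term $1/\gamma$. The same theorem proves linear convergence of the unbalanced and proximal algorithms of \cite{yuan2019}. The proximal case was posed there as future work.

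\begin{table}[h]
\centering
\caption{Safe step-sizes and iterations per unit of $\log(1/\epsilon)$ as $\epsilon\to0$, up to constants. The counts are for locally strongly convex problems.}\label{tab}
\begin{tabular}{lllll}
\toprule
Method & Spectral gap & $\mu\delta$ & Iterations & Reference\\
\midrule
diffusion-AVRG & any & $\gamma/(\kappa N)$ & $\kappa^2N/\gamma$ & \cite{yuan2019}\\
diffusion-AVRG & $\gamma\le N^{-2}$ & $N^{-2}$ (sharp) & $\kappa N^2+1/\gamma$ & Theorems \ref{th-div}, \ref{th-any}\\
diffusion-AVRG & $N^{-2}\le\gamma\lesssim N^{-4/3}$ & $N\gamma^{3/2}$ (sharp) & $\kappa/(N\gamma^{3/2})+1/\gamma$ & Theorems \ref{th-rr}, \ref{th-div}\\
diffusion-AVRG & $\gamma\gtrsim N^{-4/3}$ & $1/N$ & $\kappa N+1/\gamma$ & Theorem \ref{th-rr}\\
damped version & any & $1/N$ & $\kappa N+1/\gamma$ & Theorem \ref{th-any}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Notation.} Dropping the agent index stacks the variables of all agents, as in $w_i=\mathrm{col}\{w_{1,i},\dots,w_{K,i}\}$. Matrices of size $K\times K$ and proximal maps act blockwise, and $w^\star$ also denotes $\one\otimes w^\star$. We put $P=\one\one\tran/K$, $\bar v=Pv$, $\check v=v-Pv$ and $\cJ(w)=\sum_kJ_k(w_k)$. The constants $c_l$, $C_l$ in the theorems, and those in $O(\cdot)$ and $\lesssim$, are absolute. We often use two standard facts about a convex $f$ with $\delta$-Lipschitz gradient: $\|\nabla f(u)-\nabla f(v)\|^2\le\delta\ip{\nabla f(u)-\nabla f(v)}{u-v}$ (cocoercivity), and $I-\mu\nabla f$ is nonexpansive for $\mu\delta\le2$. Symbols introduced in an appendix are local to it.

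\section{The Algorithm and Its Oscillatory Modes}
\subsection{Diffusion-AVRG with a Damping Parameter}
Algorithm 1 contains all the methods that we study. It has a parameter $\eta\in(0,1]$.

\medskip
\noindent\rule{\linewidth}{0.4mm}\\
\textbf{Algorithm 1 (diffusion-AVRG with damping parameter $\eta$, at agent $k$)}\\[-2mm]
\rule{\linewidth}{0.2mm}\\
\textbf{Initialize} $z_{k,0}=w_{k,0}$ arbitrarily and $y_{k,0}=0$.\\
\textbf{Repeat} for $i=0,1,2,\dots$, writing $i=tN_k+s$ with $0\le s<N_k$:\\
\hspace*{4mm}If $s=0$, choose a permutation $\sigma_k^t$ and set $\theta_k^t=w_{k,i}$, $g_k^{t+1}=0$. With $n=\sigma_k^t(s+1)$, compute
\begin{align}
G_{k,i}&=\nabla Q_{k,n}(w_{k,i})-\nabla Q_{k,n}(\theta_k^t)+g_k^t\qquad(\text{only the first term if }t=0),\label{alg-G}\\
g_k^{t+1}&\leftarrow g_k^{t+1}+\nabla Q_{k,n}(w_{k,i})/N_k,\\
\phi_{k,i+1}&=(1-\eta)z_{k,i}+\eta w_{k,i}-\mu G_{k,i}-y_{k,i},\label{alg-phi}\\
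z_{k,i+1}&=\textstyle\sum_\ell\bar A_{\ell k}\,\phi_{\ell,i+1},\\
y_{k,i+1}&=y_{k,i}+\eta(\phi_{k,i+1}-z_{k,i+1}),\label{alg-y}\\
w_{k,i+1}&=\prox_{(\mu/\eta)R}(z_{k,i+1}).\label{alg-w}
\end{align}
\textbf{End}\\[-2mm]
\rule{\linewidth}{0.4mm}
\medskip

For $\eta=1$, put $\psi_{i+1}=w_i-\mu G_i$ and $\psi_0=z_0$. Then $y_i=\psi_i-z_i$ by induction, so $\phi_{i+1}=\psi_{i+1}+z_i-\psi_i$. This is the correction step of \cite{yuan2019}, and we recover Algorithms 3, 4 and 7 of that paper. Its mini-batch version is covered by treating each batch as one sample.

By the \emph{standard setting} we mean the one analyzed in \cite{yuan2019}: $\eta=1$, $R=0$, all $N_k=N$, and permutations that are uniform and independent across agents and epochs.

\subsection{Oscillatory Modes}\label{sec-modes}
In the standard setting $z_i=w_i$, and the state $s_i=(w_i,y_i)$ satisfies $Py_i=0$ and
\begin{equation}\label{U}
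s_{i+1}=U(w_i-\mu G_i,\,y_i),\qquad U(v,y)=\big(\bar A(v-y),\ y+L(v-y)\big).
\end{equation}
In particular, $\bar w_{i+1}=\bar w_i-\mu PG_i$. Along an eigenvector of $L$ with eigenvalue $\varepsilon>0$, the map $U$ has eigenvalues $1-\varepsilon\pm\imath\sqrt{\varepsilon(1-\varepsilon)}$. For small $\varepsilon$, such a mode turns by about $\sqrt\varepsilon$ per iteration and shrinks only by a fraction of about $\varepsilon/2$. We measure states by the seminorm
\begin{equation}
\en{(w,y)}^2=\|w\|^2+y\tran(L^\dagger-I)y,\qquad Py=0 .
\end{equation}

\begin{lemma}[\sc Energy of the Modes]\label{lm-U}
We have $\|w\|\le\en{(w,y)}\le\|w\|+\|y\|/\sqrt\gamma$. Moreover,
\begin{equation}\label{U-prop}
\en{U(v,y)}^2\le\|\bar v\|^2+(1-\gamma)\en{(\check v,y)}^2,\qquad U(\bar v+\check a,\check a)=(\bar v,\check a)\quad\text{for all }v,a.
\end{equation}
In particular, $U$ is nonexpansive in $\en{\cdot}$.
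\end{lemma}
\noindent\textbf{Proof.} Diagonalize $L$. The map $U$ fixes $(\bar v,0)$, and for $\varepsilon>0$ and $\phi=v-y$,
\[
(1-\varepsilon)^2\phi^2+\frac{1-\varepsilon}{\varepsilon}(y+\varepsilon\phi)^2=(1-\varepsilon)\Big(v^2+\frac{1-\varepsilon}\varepsilon y^2\Big).
\]
The remaining claims follow from the definitions.\qd

\section{The Step-Size Threshold for Balanced Data Distributions}
This section concerns the standard setting. Let $\alpha^\star(N,\gamma)$ be the supremum of the numbers $a$ with the following property: whenever $0<\mu\delta\le a$, we have $\bE\|w_i-w^\star\|^2\to0$ for every network with gap $\gamma$, every problem that satisfies Assumption \ref{ass}, and every initial point. Define
\begin{equation}
\bar\alpha=\bar\alpha(N,\gamma)=\max\{N^{-2},\ N\gamma^{3/2}\}.
\end{equation}

\begin{theorem}[\sc Stability Threshold]\label{th-main}
There are constants $c_0,C_0>0$ such that $\alpha^\star(N,\gamma)\ge c_0\min\{1/N,\bar\alpha\}$ for all $N$ and $\gamma$, and
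\begin{equation}
c_0\,\bar\alpha\le\alpha^\star(N,\gamma)\le C_0\,\bar\alpha\qquad\text{whenever }\bar\alpha\le c_0/N .
\end{equation}
\end{theorem}

Thus the largest step-size that is safe on all networks has order $1/(\delta N^2)$. A step-size of order $1/(\delta N)$ is safe on all networks with gap $\gamma$ precisely when $N\gtrsim\gamma^{-3/4}$. The lower bound on $\alpha^\star$ follows from Theorem \ref{th-rr} and from Theorem \ref{th-any} with $\eta=1$. The upper bound follows from Theorem \ref{th-div}(b).

\subsection{Convergence below the Threshold}
\begin{theorem}[\sc Linear Convergence under Reshuffling]\label{th-rr}
In the standard setting and under Assumption \ref{ass}, suppose that
\begin{equation}\label{step-rr}
\mu\delta\le\frac1{2000}\min\Big\{\frac1N,\ N\gamma^{3/2}\Big\}.
\end{equation}
Then $\bE\|w_i-w^\star\|^2\le D\,(1-\min\{\mu\nu,\gamma\}/12)^i$, where $D$ does not depend on $i$.
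\end{theorem}

The proof is in Appendix \ref{app-rr}.

\noindent\textbf{Sketch of the Proof.} During an epoch, the estimate \eqref{alg-G} carries a constant bias whose size is $\delta$ times the recent motion of the iterates. Each refresh changes this bias and so displaces the equilibrium of $y$. By Lemma \ref{lm-U}, the displacement has relative size $\alpha/\sqrt\gamma$. Between two refreshes the network removes a fraction of order $\min\{1,N\gamma\}$ of the disagreement. Comparing the two gives the exponent $3/2$. The sampling noise has relative size $\alpha\sqrt N$, which is harmless in the same range. We control the network average through function values, which keeps $\kappa$ out of \eqref{step-rr}.\qd

\subsection{Divergence above the Threshold}
Consider scalar losses that are identical within each agent:
\begin{equation}\label{quad}
Q_{k,n}(w)=\tfrac12h_kw^2-\beta_kw,\qquad 0\le h_k\le\delta .
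\end{equation}
The iterates then do not depend on the permutations. We say that the algorithm \emph{diverges} if $\limsup_i\|w_i-w^\star\|^{1/i}>1$ for all $(w_0,\beta)$ outside a proper linear subspace.

\begin{theorem}[\sc Resonance]\label{th-div}
There are constants $c_1,C_1>0$ for which the following hold in the standard setting.
\begin{itemize}
\item[(a)] Let all $h_k=\delta$ and $C_1/N^2\le\alpha\le c_1/N$. The algorithm diverges on every network for which $L$ has an eigenvalue $\varepsilon$ with
\begin{equation}\label{window}
\frac\alpha4\le\sqrt{\frac{\varepsilon}{1-\varepsilon}}-2\sin\frac{\pi}{2N}\le\frac\alpha2 .
\end{equation}
This includes every ring with weights $1/3$ and $K\ge56/\alpha$ agents.
\item[(b)] If $\bar\alpha(N,\gamma)\le c_1/N$, there are a network with gap exactly $\gamma$ and curvatures $h_k\in\{0,\delta\}$ with mean $\delta/100$ such that the algorithm diverges for all $\alpha\in[C_1\bar\alpha,2C_1\bar\alpha]$.
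\end{itemize}
\end{theorem}

The condition number is $1$ in (a) and $100$ in (b), so the failure is not caused by poor conditioning. The proof is in Appendix \ref{app-div}.

\noindent\textbf{Sketch of the Proof.} We look for a solution that changes sign from one epoch to the next. At the boundary of stability its bias is a square wave of period $2N$. We drive exact diffusion with this wave and compute the bias that AVRG would return. If the gain exceeds one, a growing solution exists. In (a), one mode responds to the first harmonic of the wave. In (b), the gap excludes modes near the first $N\sqrt\gamma$ or so harmonics, and a single higher harmonic is too weak. The $n$-th harmonic contributes an amount of order $1/n$, however, so a wide enough band of modes acting together brings the gain above one.\qd

\subsection{The Cost of Resonance}
The window \eqref{window} is narrow, so one may hope to avoid it by tuning $\mu$. This fails when the problem has curvature at many scales.

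\begin{corollary}[\sc Tight Iteration Count]\label{cor}
There are constants $c_2,C_2>0$ with the following property. Let $\gamma\ge N^{-2}$, $N\gamma^{3/2}\le c_2/N$ and $\kappa\ge N^2$. In the standard setting, a suitable step-size gives
\[
\limsup_i\,(\bE\|w_i-w^\star\|^2)^{1/i}\le\exp(-c_2N\gamma^{3/2}/\kappa)
\]
for every network with gap $\gamma$ and every problem with condition number $\kappa$ that satisfies Assumption \ref{ass}. Conversely, there are such a network and fixed Hessians of quadratic losses for which, for every $\mu>0$ and almost all initial points and linear terms, the left side is at least $\exp(-C_2N\gamma^{3/2}/\kappa)$.
\end{corollary}

The proof is in Appendix \ref{app-cor}. The worst-case count in this regime is $\Theta(\kappa N^{-1}\gamma^{-3/2}\log(1/\epsilon))$, which \emph{decreases} as the agents hold more data.

Appendix \ref{app-cor} also gives a locally strongly convex example with $\gamma\asymp N^{-2}$ and $\kappa\ge N^2$ on which every step-size needs $\Omega(\kappa N^2\log(1/\epsilon))$ iterations. Exact diffusion with full gradients needs $O((\kappa+1/\gamma)\log(1/\epsilon))$ iterations on locally strongly convex problems \cite{nids}. On this example, therefore, diffusion-AVRG evaluates of order $N$ times \emph{more} sample gradients than the deterministic method.

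\section{Damped Diffusion-AVRG for Unbalanced Data and Non-Smooth Costs}
We now allow any sample sizes, any regularizer and any sampling orders. The orders may be cyclic, random, or chosen by an adversary who sees the iterates.

\begin{theorem}[\sc Network-Independent Step-Size]\label{th-any}
Under Assumption \ref{ass}, let $0<\eta\le1$ and
\begin{equation}\label{step-any}
\mu\delta\le\min\Big\{\eta,\ \frac1{640\,\eta N^2}\Big\}.
\end{equation}
Then Algorithm 1 satisfies $\|w_i-w^\star\|^2\le D\rho^i$ for every sequence of permutations, where $\rho<1$ and $D$ depend neither on $i$ nor on the permutations. If the problem is locally $\nu$-strongly convex, one can take
\begin{equation}
\rho=1-\min\{\mu\nu,\gamma\}/217 .
\end{equation}
\end{theorem}

For $\eta=1$, the theorem shows that the balanced, unbalanced and proximal algorithms of \cite{yuan2019} converge linearly on every network when $\mu\delta\le1/(640N^2)$. By Theorem \ref{th-div}(a), the order $N^{-2}$ cannot be improved. The choice
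\begin{equation}
\eta=\mu\delta=\frac1{26N}
\end{equation}
also satisfies \eqref{step-any}. It gives $O((\kappa N+1/\gamma)\log(1/\epsilon))$ iterations for locally strongly convex problems, and it requires no knowledge of $\gamma$ or $\nu$. When $R=0$, the only change to the algorithm is the factor $\eta$ in \eqref{alg-y}. The proof is in Appendix \ref{app-any}.

\noindent\textbf{Sketch of the Proof.} We follow the residual of the optimality condition, not the distance to $w^\star$. Its energy decreases by at least a multiple of $\mu S_i$, where $S_i=\ip{\nabla\cJ(w_{i+1})-\nabla\cJ(w_i)}{w_{i+1}-w_i}$. The gradient error $e_i$ increases it by $O(\eta\mu^2\|e_i\|^2)$. Since every sample is used once per epoch, $\sum\|e_i\|^2\lesssim\delta N^2\sum S_i$ for any order. The decrease dominates when $\eta\mu\delta N^2$ is small.\qd

\section{Conclusion}
The epoch length of diffusion-AVRG interacts with the spectrum of the network. For $\gamma\lesssim N^{-4/3}$, this interaction sets the stability threshold at $\mu\delta\asymp\max\{N^{-2},N\gamma^{3/2}\}$, and a damped correction step restores the single-agent step-size. We have not optimized the constants, and those in Theorem \ref{th-div}(b) are large. For better connected networks we prove that $\mu\delta\asymp1/N$ is sufficient, but not that it is necessary. It remains to find the threshold of the undamped method for $\gamma\gg N^{-2}$ when the epochs have unequal lengths or the orders are adversarial.

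\appendices
\section{Proof of Theorem \ref{th-rr}}\label{app-rr}
Put $c=1/2000$ and $\vartheta=\min\{1,N\gamma\}$. Condition \eqref{step-rr} implies
\begin{equation}\label{small}
\alpha N\le c,\qquad \alpha/\sqrt\gamma\le c\vartheta,\qquad\alpha\sqrt N\le c\vartheta .
\end{equation}
If $N\gamma\ge1$, all three follow from $\alpha\le c/N$. If $N\gamma<1$, the first two are immediate, and the third follows from $\alpha\le c(1/N)^{1/3}(N\gamma^{3/2})^{2/3}=cN^{1/3}\gamma$.

Fix an epoch $t\ge1$, condition on the earlier epochs, and number its states $s_0,\dots,s_N$. Let $\cQ_i(w)=\sum_kQ_{k,\sigma_k^t(i+1)}(w_k)$ and $b=\nabla\cJ(w_0)-g^t$. Then
\begin{equation}\label{Gi}
G_i=\nabla\cQ_i(w_i)-\nabla\cQ_i(w_0)+\nabla\cJ(w_0)-b .
\end{equation}
The \emph{mean trajectory} $\hat s_i=(\hat w_i,\hat y_i)$ starts from $s_0$ and follows \eqref{U} and \eqref{Gi} with $\cQ_i$ replaced by $\cJ$. It is deterministic and uses $\hat G_i=\nabla\cJ(\hat w_i)-b$. For a state $s=(w,y)$ define
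\[
E_b(s)=\en{(\check w,\ y+\mu(I-P)(\nabla\cJ(\bar w)-b))},
\]
and put
\[
E=E_0(s_0),\qquad B=\|b\|/\delta,\qquad X=\mu N\|P\nabla\cJ(\bar w_0)\|,\qquad S=E+B+X .
\]
By Lemma \ref{lm-U} and \eqref{small},
\begin{equation}\label{Eprop}
\|\check w_0\|\le E,\qquad|E_b(s)-E_0(s)|\le c\vartheta B,\qquad|E_0(s)-E_0(s')|\le2\en{s-s'}.
\end{equation}
A subscript $+$ will denote the value of a quantity in the next epoch.

\subsection{Motion within an Epoch}
\begin{lemma}[\sc Inner Differences]\label{lm-move}
Let $\Delta=3E+3cB+2X\le3S$. Then $\|w_i-w_0\|\le\Delta$ for $i\le N$, and $\|G_i-\nabla\cJ(\bar w_0)\|\le4\delta S$ for $i<N$. The same bounds hold for the mean trajectory. Moreover, $B_+\le2\Delta$.
\end{lemma}
\noindent\textbf{Proof.} Let $d=\max_{i\le N}\|w_i-w_0\|$ and $a=\nabla\cJ(\bar w_0)-b$. By \eqref{Gi}, $\|G_i-a\|\le\delta(d+E)$. Hence $\mu\|G_i-\check a\|\le\alpha(d+E+B)+X/N$. By the identity in \eqref{U-prop}, the shifted state $\tilde s_i=(w_i-\bar w_0,\ y_i+\mu\check a)$ satisfies
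\[
\tilde s_{i+1}=U\big(\tilde s_i-\mu(G_i-\check a,0)\big),\qquad\en{\tilde s_0}=E_b(s_0)\le E+cB .
\]
Therefore $\|w_i-\bar w_0\|\le E+cB+c(d+E+B)+X$. Adding $\|\check w_0\|\le E$ gives $(1-c)d\le(2+c)E+2cB+X$, so $d\le\Delta$. It follows that $\|G_i-\nabla\cJ(\bar w_0)\|\le\delta(\Delta+E+B)\le4\delta S$. The argument also applies with $\cJ$ in place of $\cQ_i$. Finally, each sample is used once, so $b_+=\frac1N\sum_{i<N}(\nabla\cQ_i(w_N)-\nabla\cQ_i(w_i))$ and $B_+\le2\Delta$.\qd

\subsection{Disagreement among the Agents}
\begin{lemma}[\sc Mean Trajectory]\label{lm-mean}
$E_0(\hat s_N)\le(1-\vartheta/3)E+4c\vartheta S$.
\end{lemma}
\noindent\textbf{Proof.} Let $a_i=\nabla\cJ(P\hat w_i)-b$ and $v_i=\hat w_i-P\hat w_i-\mu(\nabla\cJ(\hat w_i)-\nabla\cJ(P\hat w_i))$. Nonexpansiveness of $I-\mu\nabla\cJ$ gives $\|v_i\|\le\|(I-P)\hat w_i\|$. By \eqref{U-prop},
\[
\big((I-P)\hat w_{i+1},\ \hat y_{i+1}+\mu\check a_i\big)=U(\check v_i,\ \hat y_i+\mu\check a_i),
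\]
and the right side has seminorm at most $\sqrt{1-\gamma}\,E_b(\hat s_i)$. Replacing $a_i$ by $a_{i+1}$ on the left costs at most $(\alpha/\sqrt\gamma)\,\mu\|P\hat G_i\|$. Lemma \ref{lm-move} gives $\mu\|P\hat G_i\|\le X/N+4\alpha S\le2S/N$. Hence
\[
E_b(\hat s_N)\le(1-\gamma)^{N/2}E_b(s_0)+2c\vartheta S .
\]
Now use $(1-\gamma)^{N/2}\le e^{-\vartheta/2}\le1-\vartheta/3$, and apply \eqref{Eprop} at both ends of the epoch.\qd

\begin{lemma}[\sc Sampling Noise]\label{lm-fluct}
$(\bE\en{s_N-\hat s_N}^2)^{1/2}\le6c\vartheta S$.
\end{lemma}
\noindent\textbf{Proof.} Consider vectors $f(i,n)$ in a space with a semi-inner product, where $i$ ranges over a subset of $\{1,\dots,N\}$ and $\sum_{n=1}^Nf(i,n)=0$ for each $i$. For a uniform permutation $\sigma$ and $i\ne i'$,
\[
\bE\ip{f(i,\sigma(i))}{f(i',\sigma(i'))}=-\frac1{N(N-1)}\sum_n\ip{f(i,n)}{f(i',n)} .
\]
Summing over all pairs gives
\begin{equation}\label{hoeff}
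\bE\Big\|\sum_if(i,\sigma(i))\Big\|^2=\frac{\sum_{i,n}\|f(i,n)\|^2}{N-1}-\frac{\sum_n\|\sum_if(i,n)\|^2}{N(N-1)}\le\frac2N\sum_{i,n}\|f(i,n)\|^2 .
\end{equation}
Next let $\xi_i=\nabla\cQ_i(\hat w_i)-\nabla\cQ_i(w_0)-\nabla\cJ(\hat w_i)+\nabla\cJ(w_0)$. Then
\begin{equation}\label{dev}
s_j-\hat s_j=-\mu\sum_{i<j}U^{j-i}\big(\nabla\cQ_i(w_i)-\nabla\cQ_i(\hat w_i),0\big)-\mu\sum_{i<j}U^{j-i}(\xi_i,0).
\end{equation}
The $k$-th block of $\xi_i$ is a deterministic function of $i$ and $\sigma_k^t(i+1)$. It has mean zero and second moment at most $\delta^2\|\hat w_{k,i}-w_{k,0}\|^2$. The last sum in \eqref{dev} therefore splits into $K$ independent centered terms, one per agent, and \eqref{hoeff} applies to each. Since $U$ is nonexpansive, the second moment of that sum is at most $2N\delta^2\Delta^2$. With $m=\max_{j\le N}(\bE\en{s_j-\hat s_j}^2)^{1/2}$, Minkowski's inequality gives $m\le\alpha Nm+\alpha\sqrt{2N}\Delta$. Hence $m\le2\alpha\sqrt N\Delta\le6c\vartheta S$.\qd

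Lemmas \ref{lm-mean} and \ref{lm-fluct}, together with \eqref{Eprop}, give $(\bE E_+^2)^{1/2}\le(1-\vartheta/3)E+16c\vartheta S$. By convexity of the square,
\begin{equation}\label{Erec}
\bE E_+^2\le(1-\vartheta/3)E^2+768c^2\vartheta S^2 .
\end{equation}

\subsection{Linear Convergence}
Let $V=2\mu N(\cJ(\bar w_0)-\cJ(w^\star))$. Strong convexity and smoothness of $J$ give
\begin{equation}\label{Vprop}
\mu\nu NV\le X^2\le V,\qquad\|\bar w_0-w^\star\|^2\le V/(\mu\nu N).
\end{equation}
By Lemma \ref{lm-move}, $\bar w_N=\bar w_0-\mu N(P\nabla\cJ(\bar w_0)+e)$ with $e=Pe$ and $\|e\|\le4\delta S$. Since $\mu N\le1/\delta$, the descent inequality for smooth functions yields
\[
V_+\le V-X^2+\mu^2N^2\|e\|^2\le V-X^2+16c^2S^2 .
\]
Lemma \ref{lm-move} also gives $B_+^2\le108E^2+108c^2B^2+48X^2$. We combine these two bounds with \eqref{Erec}. The energy function $\cL=V+3E^2/\vartheta+B^2/216$ then satisfies
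\[
\bE\cL_+\le\cL-\frac79X^2-\frac{E^2}2-\frac{B^2}{216}+2321c^2S^2\le\cL-\frac{X^2}2-\frac{E^2}4-\frac{B^2}{432},
\]
where we used $S^2\le3(E^2+B^2+X^2)$ and $6963c^2<1/432$. Put $x=\min\{\mu\nu,\gamma\}/12$, so that $Nx\le\vartheta/12$. By \eqref{Vprop},
\[
\bE\cL_+\le(1-Nx)\cL\le(1-x)^N\cL .
\]
By \eqref{Eprop}, \eqref{Vprop} and Lemma \ref{lm-move}, every $\|w_i-w^\star\|^2$ in the epoch is at most a fixed multiple of $\cL$. At $t=1$, $\cL$ takes finitely many values. Taking total expectations and iterating proves the theorem.\qd

\section{Proof of Theorem \ref{th-div}}\label{app-div}
\subsection{Error Dynamics}
Let $H=\mathrm{diag}\{h_k\}$. We replace $w$ by $w-w^\star$ and $y$ by $y+\mu\nabla\cJ(w^\star)$. The initial error state is a linear function of $(w_0,\beta)$. This function is onto $\RR^K\times\one^\perp$, because $\beta\perp\one$ gives the state $(w_0,-\mu\beta)$.

Suppose that a unit vector $v$ has an expansion $v=\sum_pv_pu_p$ with all $v_p\ne0$, where the $u_p$ are orthonormal eigenvectors of $L$ with eigenvalues $\varepsilon_p<1$. Suppose also that
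\begin{equation}\label{rank1}
Hw=\delta vv\tran w\qquad\text{for all }w\in\cS=\mathrm{span}\{u_p\}.
\end{equation}
Since $H$ and $L$ are symmetric, the component of the error in $\cS$ evolves on its own. We keep only this component and put $x_i=v\tran w_i$. In epoch $t$, recursion \eqref{U} reads
\begin{equation}\label{loop}
s_{i+1}=\cM s_i+\alpha b^tU(v,0),\qquad\cM(w,y)=U(w-\alpha vv\tran w,\ y),
\end{equation}
where
\begin{equation}\label{bt}
b^0=0,\qquad b^t=x_{tN}-\frac1N\sum_{j=1}^Nx_{tN-j}\quad(t\ge1).
\end{equation}
Assume that $\alpha N\le1/4$. On these states $\en{\cdot}$ is a norm, and $\cM$ is a strict contraction. Indeed, if $\cM$ preserves the norm of $(w,y)$, then $v\tran w=0$, and \eqref{U-prop} forces $y=0$ and $w=\bar w$. If $\one\in\cS$, then $v\tran\one\ne0$. In either case $w=0$.

It follows that \eqref{loop}, when driven by the prescribed square wave $b^t=(-1)^t$, has a unique solution with $s_{i+N}=-s_i$ for all integers $i$. For that solution we define the \emph{gain}
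\begin{equation}\label{chi}
\chi=x_0-\frac1N\sum_{j=1}^Nx_{-j}.
\end{equation}

\begin{lemma}[\sc Gain Criterion]\label{lm-gain}
If $\alpha N\le1/4$ and $\chi>1$, the algorithm diverges.
\end{lemma}
\noindent\textbf{Proof.} One epoch of \eqref{loop}--\eqref{bt} is a linear map $(s,b)\mapsto(\cM^Ns+bf,\ \ell(s)+\ell_0b)$. For $r\ge1$ put
\[
s(r)=-(rI+\cM^N)^{-1}f,\qquad\chi(r)=-\big(\ell(s(r))+\ell_0\big)/r .
\]
The epoch map sends $(s(r),1)$ to $-r\,(s(r),\chi(r))$. The function $\chi(r)$ is continuous, equals $\chi$ at $r=1$, and tends to zero as $r\to\infty$. Hence $\chi(r)=1$ for some $r>1$, and $-r$ is an eigenvalue.

We check that the initialization $b^0=0$ excites it. Starting from $(s,b)=(0,1)$ we have $|x_i|\le\en{s_i}\le\alpha i$, so $|\ell_0|\le2\alpha N<r$. A left eigenvector for $-r$ therefore cannot vanish on all states $(s,0)$, since that would force $\ell_0=-r$. So, outside a proper subspace of pairs $(w_0,\beta)$, the norm of $(s_{tN},b^t)$ is at least a positive multiple of $r^t$. Finally, $b^t$ is given by \eqref{bt}, and $y_{i+1}-y_i=L\bar A^{-1}w_{i+1}$ on $\cS$. Such growth is thus possible only if $\limsup\|w_i\|^{1/i}\ge r^{1/N}$.\qd

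\subsection{Computing the Gain}
Put $\Omega_p=\sqrt{\varepsilon_p/(1-\varepsilon_p)}$, $\omega_n=\pi n/N$ and $\sigma_n=2\sin(\omega_n/2)$. For $0\le n\le N$ we have $2n/N\le\sigma_n\le\pi n/N$.

\begin{lemma}[\sc Resonant Gain]\label{lm-res}
Let $\cN$ be a nonempty finite set of odd positive integers with $\sum_{n\in\cN}1/n\le3$. Suppose that the index $p$ ranges over $\cN$, or over $\cN\cup\{0\}$ with $\varepsilon_0=0$. Suppose also that, for some $\tau\in[1/2,1]$,
\[
\Omega_n=\sigma_n+\tfrac12\tau\alpha v_n^2\qquad(n\in\cN).
\]
There is an absolute constant $\zeta_0\in(0,1/10]$ such that, if
\[
\zeta=\alpha N+\max_{n\in\cN}\frac{n^2}{\alpha N^2v_n^2}\le\zeta_0,
\]
then
\begin{equation}\label{gain}
\Big|\chi-\frac1{1+\tau^2}\sum_{n\in\cN}\Big(\frac{4\tau}{\pi n}+\frac8{\pi^2n^2}\Big)\Big|\le0.03 .
\end{equation}
\end{lemma}
\noindent\textbf{Proof.} We first express $\chi$ as a sum over harmonics. Let $\xi=e^{\imath\omega_n}$ with $n$ odd, so that $\xi-1=\imath\sigma_ne^{\imath\omega_n/2}$. Consider a solution of \eqref{U} in mode $p$ that is proportional to $\xi^i$, with $-\mu G_i=F\xi^i$. Its amplitudes satisfy
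\[
\phi=w+F-y,\qquad\xi w=(1-\varepsilon_p)\phi,\qquad(\xi-1)y=\varepsilon_p\phi .
\]
Hence $w=Z_{p,n}F$, where
\begin{equation}\label{Z}
Z_{p,n}=\Big(\xi-1+\frac{\Omega_p^2\xi^2}{\xi-1}\Big)^{-1}=\frac{\imath\sigma_ne^{-\imath\omega_n/2}}{\Omega_p^2e^{\imath\omega_n}-\sigma_n^2},\qquad|Z_{p,n}|\le\frac1{|\Omega_p-\sigma_n|}.
\end{equation}
In \eqref{loop}, the forcing of mode $p$ is $\alpha v_p(b-x_i)$. The response to the input $\xi^i$ in place of $b$ is therefore $x_i=T_n\xi^i$, with
\[
T_n=\frac{Y_n}{1+Y_n},\qquad Y_n=\alpha\sum_pv_p^2Z_{p,n}.
\]
The square wave has the expansion $(-1)^{\lfloor i/N\rfloor}=\sum_{\xi^N=-1}\frac{2\xi}{N(\xi-1)}\xi^i$. For these $\xi$ we also have $\frac1N\sum_{j=1}^N\xi^{-j}=\frac2{N(\xi-1)}$. Substituting into \eqref{chi} and pairing conjugate roots gives
\begin{equation}\label{chisum}
\chi=\sum_{1\le n\le N,\ n\text{ odd}}2\,\mathrm{Re}(W_nT_n),\qquad W_n=\frac{2e^{\imath\omega_n/2}}{\imath N\sigma_n}+\frac4{N^2\sigma_n^2},\qquad|W_n|\le\frac2n ,
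\end{equation}
where the term $n=N$, if present, is halved.

\emph{Terms away from resonance.} Every index $p$ satisfies $p/N\le\sqrt{\zeta\alpha}\le\zeta\le1/2$. For $0\le n\le N$,
\begin{equation}\label{space}
|\sigma_n-\sigma_p|=4\cos\frac{\pi(n+p)}{4N}\,\sin\frac{\pi|n-p|}{4N}\ge\frac{3|n-p|}{4N}.
\end{equation}
Since $|\Omega_p-\sigma_p|\le1/(4N)$, \eqref{Z} gives $|Z_{p,n}|\le2N/|n-p|$ for $n\ne p$. Let $Y_n'=\alpha\sum_{p\ne n}v_p^2Z_{p,n}$. Using $\sum_pv_p^2=1$ and the Cauchy--Schwarz inequality,
\[
|Y_n'|\le2\alpha N,\qquad\sum_n\frac{|Y_n'|}n\le2\alpha N\max_p\sum_{n\ge1,\,n\ne p}\frac1{n|n-p|}\le5\alpha N .
\]
For $n\notin\cN$ we have $Y_n=Y_n'$ and $|T_n|\le2|Y_n'|$. These terms contribute $O(\zeta)$ to \eqref{chisum} in total.

\emph{Resonant terms.} Let $n\in\cN$. We have $\omega_n\le\pi\zeta$, $\alpha/\sigma_n\le\zeta$ and $\sigma_n^2\le\pi^2\zeta\alpha v_n^2$. Therefore
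\[
\Omega_n^2e^{\imath\omega_n}-\sigma_n^2=(\Omega_n^2-\sigma_n^2)+O(\sigma_n^3)=\tau\alpha v_n^2\sigma_n\,(1+O(\zeta)).
\]
By \eqref{Z} and the bound on $Y_n'$, we get $Y_n=\imath/\tau+O(\zeta)$. Consequently,
\[
T_n=\frac{1+\imath\tau}{1+\tau^2}+O(\zeta),\qquad W_n=\frac2{\imath\pi n}+\frac4{\pi^2n^2}+O(\zeta/n).
\]
Since $\sum_{\cN}1/n\le3$, the left side of \eqref{gain} is $O(\zeta)$. It remains to choose $\zeta_0$ small.\qd

\subsection{Proof of Part (a)}
Let $v$ be a unit eigenvector for $\varepsilon$, and take $\cN=\{1\}$. Then \eqref{rank1} holds, and \eqref{window} says that $\tau\in[1/2,1]$. Also $\zeta\le c_1+1/C_1\le\zeta_0$ for suitable constants. On $[1/2,1]$ we have
\[
\frac{4\tau}\pi+\frac8{\pi^2}\ge1.04\,(1+\tau^2),
\]
because the difference is concave and is positive at both endpoints. Thus $\chi>1$, and Lemma \ref{lm-gain} applies.

For the ring with weights $1/3$, the eigenvalues of $L$ are $\frac23\sin^2(\pi l/K)$. As $l$ goes from $0$ to $\lfloor K/2\rfloor$, the quantity $\sqrt{\varepsilon/(1-\varepsilon)}$ increases from $0$ to more than $1$ in steps of at most $3^{3/2}\sqrt{2/3}\,\pi/K<14/K$. If $K\ge56/\alpha$, it meets the window \eqref{window}, whose length is $\alpha/4$.\qd

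\subsection{Proof of Part (b)}
Put $m=\lceil N\sqrt\gamma\rceil$, $K=100m$ and $\alpha_0=C_1\bar\alpha$. Then $m^3/N^2\le8\bar\alpha$. Give the first $m$ agents curvature $\delta$ and the others curvature $0$. Let $v$ be the normalized indicator vector of the first $m$ agents. We use the orthonormal basis
\[
f_0=\frac{\one}{\sqrt K},\qquad f_l=\frac{\mathrm{col}\{1,\dots,1,-l,0,\dots,0\}}{\sqrt{l(l+1)}}\quad(1\le l<K),
\]
where $f_l$ begins with $l$ ones. The span $\cS$ of $f_0,f_m,\dots,f_{K-1}$ consists of the vectors that are constant on the first $m$ agents. Hence $v\in\cS$ and \eqref{rank1} holds. Moreover, $v\tran f_0\ne0$ and
\[
(v\tran f_l)^2=\frac m{l(l+1)}\ge\frac1{10^4m}\qquad(m\le l<K).
\]

For $m\le l<K$, assign to $f_l$ the harmonic $n(l)=2(K-1+m-l)+1$. Thus $\cN=\{2m+1,2m+3,\dots,2K-1\}$, and comparison with an integral gives
\[
2.1<\tfrac12\ln67\le\sum_{n\in\cN}\frac1n\le\tfrac13+\tfrac12\ln100<3 .
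\]
Define the eigenvalue $\varepsilon(l)$ of $f_l$ by
\[
\sqrt{\frac{\varepsilon(l)}{1-\varepsilon(l)}}=\sigma_{n(l)}+\frac{\alpha_0}2(v\tran f_l)^2\quad(m\le l<K),\qquad\varepsilon(l)=\varepsilon(m)\quad(1\le l<m),
\]
and put $L=\sum_{l=1}^{K-1}\varepsilon(l)f_lf_l\tran$. For $\alpha\in[\alpha_0,2\alpha_0]$, we are in the setting of Lemma \ref{lm-res} with $\tau=\alpha_0/\alpha$ and
\[
\zeta\le2C_1c_1+\frac{4\cdot10^8m^3}{\alpha_0N^2}\le2C_1c_1+\frac{32\cdot10^8}{C_1}.
\]
This is at most $\zeta_0$ if we take $C_1\ge300$ large and then $c_1$ small. Since $\tau/(1+\tau^2)\ge0.4$, we obtain $\chi\ge(4/\pi)(0.4)(2.1)-0.03>1$.

It remains to check that we have a network with the required gap. By \eqref{space}, $\varepsilon(l)$ is nonincreasing in $l$. The frequencies $\Omega_n$, $n\in\cN$, lie between $4m/N$ and $5\zeta\le1/2$, so
\[
\gamma\le8m^2/N^2\le\varepsilon(l)\le1/4 .
\]
The matrix $\Pi_l=\sum_{j=1}^lf_jf_j\tran$ equals $I-\one\one\tran/(l+1)$ on the first $l+1$ coordinates and vanishes elsewhere. With $\varepsilon(K)=0$, we have $L=\sum_{l=1}^{K-1}(\varepsilon(l)-\varepsilon(l+1))\Pi_l$. Hence $L$ has nonpositive off-diagonal entries and zero row sums.

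To make the gap exactly $\gamma$, take two copies of the agents and join them by a matching:
\[
L'=L\otimes I_2+\gamma\,I_K\otimes(I_2-\one\one\tran/2).
\]
The smallest nonzero eigenvalue of $L'$ is $\gamma$, its kernel is spanned by $\one$, and $L'\le I/2$. So $A=I-2L'$ is symmetric, nonnegative and doubly stochastic, with gap $\gamma$. The dynamics on $\cS\otimes\one$ are those analyzed above, and Lemma \ref{lm-gain} applies.\qd

\section{Proof of Corollary \ref{cor}}\label{app-cor}
Here $\bar\alpha=N\gamma^{3/2}$. For the upper bound, take $\alpha=\bar\alpha/2000$ in Theorem \ref{th-rr} and note that $\mu\nu\le1/\kappa\le\gamma$.

For the lower bound, first consider \eqref{quad} with all $h_k=h>0$. The error $x_i$ of the network average obeys $x_{i+1}=x_i-\mu h(x_i-b^t)$, with $b^t$ as in \eqref{bt}. This is single-agent AVRG. Put $q=(1-\mu h)^N$ and $\varphi=(1-q)/(N\mu h)$. With $s=x_{tN}-b^t$, one epoch acts by
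\[
(s,b)\mapsto(\varphi s+b,\ (q-\varphi)s),\qquad\text{with characteristic polynomial }p(r)=r^2-\varphi r+\varphi-q .
\]
If $q\ne\varphi$, the initial state $(x_0,0)$ with $x_0\ne0$ is not an eigenvector, so it excites both roots. We record three facts.
\begin{itemize}
\item If $\mu h\le1$, then $0\le q<\varphi<1$ and $p(\pm1)>0$, so both roots lie inside the unit circle. Thus AVRG alone is stable on these losses.
\item If $\mu h\ge3$, then $|q|\ge4$ and $|q-\varphi|\ge|q|-(1+|q|)/6>1$, so some root lies outside the unit circle.
\item If $a=N\mu h\le1/4$, then $q\ge1-a$ and $p(1-2a)\le4a^2-a\le0<p(1)$. So there is a root $r\ge1-2a\ge e^{-4a}$.
\end{itemize}

Now take the network and the curvatures $h_k$ of Theorem \ref{th-div}(b), with $\alpha_0=C_1\bar\alpha$. We choose $c_2\le c_1$ so that $\alpha_0N\le1/4$. Let $j_0$ be the least integer with $2^{j_0+1}\alpha_0\ge3$. Form a separable problem with the following coordinates: one with curvatures $2^{-j}h_k$ for each $0\le j\le j_0$, one with curvature $\delta$ at all agents, and one with curvature $\nu=\delta/\kappa$ at all agents. Since
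\[
2^{-j_0}\delta/100>\alpha_0\delta/300\ge\delta/N^2\ge\nu,
\]
the condition number is $\kappa$. The cost of the first agent is strongly convex, so Assumption \ref{ass} holds.

If $\mu\delta\ge3$, the coordinate with curvature $\delta$ diverges. If $\alpha_0\le\mu\delta<3$, then $2^{-j}\mu\delta\in[\alpha_0,2\alpha_0]$ for some $j\le j_0$, and coordinate $j$ diverges. If $\mu\delta<\alpha_0$, the coordinate with curvature $\nu$ gives $\limsup\|w_i-w^\star\|^{1/i}\ge e^{-4\mu\nu}\ge e^{-4\alpha_0/\kappa}$. This proves the corollary with $C_2=8C_1$.\qd

For the locally strongly convex example, let $N$ be large and $\alpha_0=C_1/N^2$. Take two agents whose link weight makes $\sqrt{\gamma/(1-\gamma)}=2\sin(\pi/2N)+\alpha_0/2$. Then $\gamma\asymp N^{-2}$, and \eqref{window} holds for all $\alpha\in[\alpha_0,2\alpha_0]$. The construction above now applies with $h_1=h_2=\delta$ and Theorem \ref{th-div}(a).

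\section{Proof of Theorem \ref{th-any}}\label{app-any}
\subsection{Residual Dynamics}
Write $\Delta v_i=v_{i+1}-v_i$ for any sequence, and define
\[
p_i=\nabla\cJ(w_i),\quad e_i=G_i-p_i,\quad r_i=z_i-w_i,\quad d_i=L\phi_{i+1},\quad u_i=-(\mu p_i+\eta r_i+y_i).
\]
For $i\ge1$ we have $r_{k,i}\in(\mu/\eta)\partial R(w_{k,i})$, so $\ip{\Delta w_i}{\Delta r_i}\ge0$. Recursions \eqref{alg-phi}--\eqref{alg-w} give $\phi_{i+1}=z_i+u_i-\mu e_i$ and
\begin{equation}\label{res}
u_i=\Delta w_i+\Delta r_i+d_i+\mu e_i,\qquad u_{i+1}=u_i-a_i,\qquad a_i=\mu\Delta p_i+\eta(\Delta r_i+d_i).
\end{equation}
We introduce the nonnegative quantities
\[
S_i=\ip{\Delta p_i}{\Delta w_i},\qquad D_i=\mu S_i+\eta\|\Delta r_i\|^2+\eta\|d_i\|^2,\qquad\Phi_i=\|u_i\|^2+\eta\,\phi_i\tran L\bar A\phi_i .
\]

\begin{lemma}[\sc Residual Energy]\label{lm-energy}
If $\alpha\le\eta\le1$, then $\Phi_{i+1}\le\Phi_i-D_i/2+6\eta\mu^2\|e_i\|^2$ for $i\ge1$.
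\end{lemma}
\noindent\textbf{Proof.} We omit the index $i$ where possible. The form $\phi\tran L\bar A\phi$ is convex, so its increment is at most $2\ip{L\bar A\phi_{i+1}}{\Delta\phi}=2\ip{d}{\Delta w+\Delta r}$. Also, $\ip{\Delta w}{a}\ge\mu S+\eta\ip{\Delta w}{d}$. By \eqref{res},
\[
\Phi_{i+1}-\Phi_i\le-2\mu S+\|a\|^2-2\ip{\Delta r+d}{a}+2\eta\ip{\Delta r}{d}-2\mu\ip{e}{a}.
\]
We bound $\|a\|^2$ by $\|a\|^2/\eta$ and complete the square:
\[
\frac{\|a\|^2}\eta-2\ip{\Delta r+d}{a}=\frac{\mu^2\|\Delta p\|^2}\eta-\eta\|\Delta r+d\|^2 .
\]
Cocoercivity gives $\mu^2\|\Delta p\|^2\le\alpha\mu S\le\eta\mu S$. Hence $\Phi_{i+1}-\Phi_i\le-D_i-2\mu\ip ea$. The same bound on $\Delta p$ gives $\|a\|^2\le3\eta D_i$, and so
\[
2\mu|\ip ea|\le\frac{\|a\|^2}{6\eta}+6\eta\mu^2\|e\|^2\le\frac{D_i}2+6\eta\mu^2\|e\|^2 .
\]
\qd

\begin{lemma}[\sc Coercivity]\label{lm-coer}
Let $\alpha\le\eta\le1$. There is a constant $\Gamma_0\ge1/(\mu\nu)$, independent of the permutations, such that for $i\ge2$ and $\Gamma=8\Gamma_0+1/\gamma$,
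\[
\|\Delta w_i\|^2\le\Gamma_0(D_i+D_{i-1}),\qquad\Phi_{i+1}\le\Gamma(D_i+D_{i-1})+4\mu^2\|e_i\|^2 .
\]
For locally $\nu$-strongly convex problems one can take $\Gamma_0=1/(\mu\nu)$.
\end{lemma}
\noindent\textbf{Proof.} In the locally strongly convex case, $S_i\ge\nu\|\Delta w_i\|^2$ gives the first bound. In general, all agents apply the same nonexpansive proximal map, so
\begin{equation}\label{cons}
\|\check w_{i+1}\|\le\|w_{i+1}-\prox_{(\mu/\eta)R}(\bar z_{i+1})\|\le\|\check z_{i+1}\|\le\|d_i\|/\gamma .
\end{equation}
If $J_k$ is $\nu_k$-strongly convex, then $\|\Delta w_{k,i}\|^2\le S_i/\nu_k$. The first bound now follows from $\|\Delta w_i\|\le\sqrt K\|\Delta w_{k,i}\|+(1+\sqrt K)\|\Delta\check w_i\|$.

For the second bound, \eqref{res} gives
\[
u_{i+1}=(\Delta w_i-\mu\Delta p_i)+(1-\eta)(\Delta r_i+d_i)+\mu e_i .
\]
Since $\|\Delta w_i-\mu\Delta p_i\|\le\|\Delta w_i\|$, we have $\|u_{i+1}\|^2\le4\|\Delta w_i\|^2+4D_i/\eta+4\mu^2\|e_i\|^2$. Moreover, $1/\eta\le1/\alpha\le\Gamma_0$ and $\eta\,\phi_{i+1}\tran L\bar A\phi_{i+1}\le\eta\|d_i\|^2/\gamma\le D_i/\gamma$.\qd

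\subsection{Gradient Error}
\begin{lemma}[\sc Error under Any Order]\label{lm-noise}
If $\varrho\ge1$ and $\varrho^{2N}\le2$, then for all $T\ge N$,
\[
\sum_{i=N}^T\varrho^i\|e_i\|^2\le20\,\delta N^2\sum_{j=0}^T\varrho^jS_j .
\]
\end{lemma}
\noindent\textbf{Proof.} Fix an agent $k$, and let $S_{k,j}$ be its share of $S_j$. Put $F_{n,j}=\|\nabla Q_{k,n}(w_{k,j+1})-\nabla Q_{k,n}(w_{k,j})\|^2$. Cocoercivity of each loss gives $\sum_nF_{n,j}\le N_k\delta S_{k,j}$.

Let $I_t$ be the set of iterations up to $T$ in the $t$-th epoch of agent $k$. Take $i\in I_t$ with $t\ge1$. Let $n(i)$ be the sample used at iteration $i$, and let $j(n)\in I_{t-1}$ be the iteration of the previous epoch that used sample $n$. Then
\[
e_{k,i}=\nabla Q_{k,n(i)}(w_{k,i})-\nabla Q_{k,n(i)}(\theta_k^t)+\frac1{N_k}\sum_n\big(\nabla Q_{k,n}(w_{k,j(n)})-\nabla Q_{k,n}(w_{k,i})\big).
\]
We telescope each difference along the trajectory and apply the Cauchy--Schwarz inequality:
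\[
\|e_{k,i}\|^2\le2N_k\sum_{j\in I_t}F_{n(i),j}+4N_k\delta\sum_{j\in I_{t-1}\cup I_t}S_{k,j}.
\]
The samples $n(i)$, $i\in I_t$, are distinct. Therefore
\[
\sum_{i\in I_t}\|e_{k,i}\|^2\le\delta N^2\Big(6\sum_{j\in I_t}S_{k,j}+4\sum_{j\in I_{t-1}}S_{k,j}\Big).
\]
The weights $\varrho^i$ vary by a factor of at most $2$ over two consecutive epochs. Every $i\ge N$ lies in an epoch $t\ge1$ of every agent. Summing over $t$ and $k$ proves the claim.\qd

\subsection{Linear Convergence}
Take $\varrho=1+1/(24\Gamma)$. Condition \eqref{step-any} gives $\alpha^2\le1/(640N^2)$. Since $\varrho-1\le\alpha/192$, we have $\varrho^{2N}\le2$ and $\varrho-1\le\eta/2$. Lemmas \ref{lm-energy} and \ref{lm-coer} then yield, for $i\ge N$,
\[
\varrho\,\Phi_{i+1}\le\Phi_i-\frac{D_i}2+\frac{D_i+D_{i-1}}{24}+8\eta\mu^2\|e_i\|^2 .
\]
We multiply by $\varrho^i$, sum from $N$ to $T$, and apply Lemma \ref{lm-noise} with $\mu S_j\le D_j$:
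\[
\varrho^{T+1}\Phi_{T+1}+\Big(\frac12-\frac18-160\,\eta\alpha N^2\Big)\sum_{i=N}^T\varrho^iD_i\le D' .
\]
Here $D'$ depends only on the first $N$ iterations. These admit finitely many sampling orders, so $D'$ can be chosen independently of the permutations. By \eqref{step-any}, the bracket is at least $1/8$. Hence $\Phi_i$ and $D_i$ are bounded by a constant times $\varrho^{-i}$, and so are $\|\Delta w_i\|^2$ and $\|\Delta r_i\|^2$. The sequences $w_i$ and $r_i$ therefore converge, and $\|w_i-w_\infty\|^2\le D\varrho^{-i}$.

It remains to identify the limit. By \eqref{cons}, $w_\infty=\one\otimes w$ and $r_\infty=\one\otimes r$ for some $w,r\in\RR^M$. By continuity of the proximal map, $r\in(\mu/\eta)\partial R(w)$. Since $Py_i=0$ and $u_i\to0$, we get $\mu\nabla J(w)+\eta r=0$. Thus $0\in\nabla J(w)+\partial R(w)$, which means that $w=w^\star$.

In the locally strongly convex case, $\Gamma\le9/\min\{\mu\nu,\gamma\}$. Therefore $1/\varrho\le1-\min\{\mu\nu,\gamma\}/217$.\qd

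\begin{thebibliography}{99}
\bibitem{yuan2019} K. Yuan, B. Ying, J. Liu, and A. H. Sayed, ``Variance-reduced stochastic learning by networked agents under random reshuffling,'' \emph{IEEE Trans. Signal Process.}, vol. 67, no. 2, pp. 351--366, 2019. Numbering follows arXiv:1708.01384.
\bibitem{exact} K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, ``Exact diffusion for distributed optimization and learning, Parts I and II,'' \emph{IEEE Trans. Signal Process.}, vol. 67, no. 3, 2019.
\bibitem{nids} Z. Li, W. Shi, and M. Yan, ``A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates,'' \emph{IEEE Trans. Signal Process.}, vol. 67, no. 17, pp. 4494--4506, 2019.
\bibitem{avrg} B. Ying, K. Yuan, and A. H. Sayed, ``Variance-reduced stochastic learning under random reshuffling,'' arXiv:1708.01383, 2017.
\bibitem{medyakov} D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov, and A. Beznosikov, ``Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling,'' arXiv:2502.14648, 2025.
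\bibitem{malinovsky} G. Malinovsky, A. Sailanbayev, and P. Richt\'arik, ``Random reshuffling with variance reduction: New analysis and better rates,'' in \emph{Proc. UAI}, 2023.
\bibitem{huang2021} X. Huang, K. Yuan, X. Mao, and W. Yin, ``Improved analysis and rates for variance reduction under without-replacement sampling orders,'' arXiv:2104.12112, 2021.
\bibitem{huang2023} K. Huang, L. Zhou, and S. Pu, ``Distributed random reshuffling methods with improved convergence,'' arXiv:2306.12037, 2023.
\bibitem{jiang} X. Jiang, X. Zeng, L. Xie, J. Sun, and J. Chen, ``Variance-reduced reshuffling gradient descent for nonconvex optimization: Centralized and distributed algorithms,'' \emph{Automatica}, 2025.
\bibitem{xin} R. Xin, U. A. Khan, and S. Kar, ``Variance-reduced decentralized stochastic optimization with accelerated convergence,'' arXiv:1912.04230, 2019.
\bibitem{li2022} H. Li, Z. Lin, and Y. Fang, ``Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization,'' arXiv:2009.04373, 2020.
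\bibitem{proxed} S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed, ``Decentralized proximal gradient algorithms with linear convergence rates,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 6, pp. 2787--2794, 2021.
\bibitem{suda} S. A. Alghunaim and K. Yuan, ``A unified and refined convergence analysis for non-convex decentralized learning,'' \emph{IEEE Trans. Signal Process.}, vol. 70, 2022.
\bibitem{hoeffding} W. Hoeffding, ``A combinatorial central limit theorem,'' \emph{Ann. Math. Statist.}, vol. 22, pp. 558--566, 1951.
\bibitem{soules} G. W. Soules, ``Constructing symmetric nonnegative matrices,'' \emph{Linear Multilinear Algebra}, vol. 13, pp. 241--251, 1983.
\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, no. 4, pp. 2597--2633, 2017.
\bibitem{led} S. A. Alghunaim, ``Local exact-diffusion for decentralized optimization and learning,'' arXiv:2302.00620, 2023.
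\end{thebibliography}
\end{document}
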